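# A Kipnis–Varadhan Theorem for Stochastic Approximation with Markov Chain Monte-Carlo

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the accuracy of the Gu–Kong algorithm for incomplete data estimation, with steps $1/k$, without any drift, minorization or spectral gap condition. The samplers are assumed reversible, with transition ratios Lipschitz in the parameter, and ergodic at the root. The estimating function and the complete data score are assumed bounded and smooth. On the event that the iterates converge with bounded gain, they are asymptotically normal provided that one ordinary Markov chain average, taken at the root, has finite asymptotic variance. Slower polynomial rates of that average are inherited as well. The event has probability close to one for a late, warm start near the root. The proof extends the central limit theorem of Kipnis and Varadhan to chains whose kernel is adapted at every step using their own past. If the parameter is within $n^{-b}$ of its limit and moves by at most $n^{-a}$, where $0<b<a$, the extension holds for $a+b>1$ and can fail for $a+b<1$.

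*AMS 2020 subject classification.* Primary 62L20; secondary 60F05, 60J22, 65C05.

*Other Keywords:* Adaptive Markov chain, Central limit theorem, Chaining, Incomplete data, Reversibility, Stochastic approximation.

## 1 Introduction.

Let the complete data $X$ have density $f(x|\theta)$, $\theta\in R^d$, and let $H(\theta,X)$ be an estimating function. Only $Y=y$ is observed, and $\pi_\theta$ denotes the conditional law of $X$ given $Y=y$. The missing information principle [1] asks for a root $\hat\theta$ of

$$h(\theta)=\int H(\theta,x)\,\pi_\theta(dx). \tag{1}$$

Gu and Kong [2] compute $\hat\theta$ by alternating a few Metropolis–Hastings moves with a stochastic Newton step. Their motivating question was how much simulation an accurate value of $\hat\theta$ requires. Their algorithm admits a general proposal. Their theorem gives no rate, and its conditions force geometric ergodicity.

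For a fixed parameter the question has a clean answer. By the theorem of Kipnis and Varadhan [3], an average along a stationary ergodic reversible chain is asymptotically normal whenever its asymptotic variance is finite. The algorithm, however, runs a chain whose kernel is altered continually by its own output, and this process is neither stationary nor reversible.

The central limit theorems that we know for such processes need much more than finite variance. Those for stochastic approximation ([4], [5], [6], [7]) assume geometric drift conditions, or solutions of the Poisson equation that are regular in $\theta$. For adaptive Markov chain Monte-Carlo, Andrieu and Moulines [8] assume simultaneous geometric drift and minorization. The closest work is that of Atchadé and Fort [9], who use resolvents to allow a sufficiently strong polynomial drift, again simultaneously in $\theta$. The recent accounts [10] and [11] also work with simultaneous mixing conditions.

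The aim of this paper is to show that, for reversible kernels whose ratios are Lipschitz in $\theta$, the condition of Kipnis and Varadhan at the single point $\hat\theta$ is enough. Theorem 1 treats the algorithm of [2], for bounded smooth $H$ and scores, on the event that it converges with bounded gain. Theorem 2 treats arbitrary adaptation rules and square integrable functions, under a bound on the speed of adaptation. Theorem 3 shows that the exponent in that bound is sharp.

The main step is an estimate of how far feedback can push the law of a reversible chain. It combines three known devices: chaining [12], control of a process through the Dirichlet forms of its marginal densities [13], and the use of an $\ell^r$ norm, with $r$ near 1, as a uniformly convex substitute for the $\ell^1$ norm [14].

## 2 The Algorithm and the Conditions.

Let $E$ be the Borel space of complete data compatible with $y$, and let $\Pi_\theta$ be a transition probability on $E$ that preserves $\pi_\theta$. As in [2], put

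$$I(\theta,x)=-\frac{\partial}{\partial\theta}H(\theta,x)-H(\theta,x)\Big(\frac{\partial}{\partial\theta}\log f(x|\theta)\Big)^t. \tag{2}$$

Fix $m\ge1$. Iteration $k$ has two steps.

**Step 1.** For $(k-1)m<n\le km$, draw $X_n$ from $\Pi_{\theta_{k-1}}(X_{n-1},\cdot)$. Let $\bar H_k$ and $\bar I_k$ be the averages of $H(\theta_{k-1},X_n)$ and $I(\theta_{k-1},X_n)$ over these draws.

**Step 2.** Set

$$\Gamma_k=\Gamma_{k-1}+k^{-1}(\bar I_k-\Gamma_{k-1}),\qquad \theta_k=\theta_{k-1}+k^{-1}\Gamma_k^{-1}\bar H_k. \tag{3}$$

If $\Gamma_k$ is singular, or the step would leave the parameter space, $\theta$ is left unchanged.

Write $\pi=\pi_{\hat\theta}$, $\Pi=\Pi_{\hat\theta}$, $\hat H=H(\hat\theta,\cdot)$ and $G=\int I(\hat\theta,x)\pi(dx)$. We use $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|$ for the norm of $L^2(\pi)$.

**Conditions on the transition probabilities:**

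(B.1) **Reversibility and continuity.** $\Pi$ is reversible with respect to $\pi$. There are a ball $U$ centered at $\hat\theta$ and jointly measurable functions $\rho_\theta(x)>0$ and $w_\theta(x,x')=w_\theta(x',x)$ such that, for $\pi$-almost every $x$ and all $\theta\in U$,

$$\rho_\theta(x)\,\Pi_\theta(x,dx')=w_\theta(x,x')\,\Pi(x,dx')\quad\text{on }\{x'\ne x\}.$$

Both functions equal 1 at $\hat\theta$ and are Lipschitz in $\theta\in U$, with a constant $L$ free of $x$ and $x'$.

(B.2) **Ergodicity.** The only solutions of $\Pi u=u$ in $L^2(\pi)$ are constants.

(B.3) **Absolute continuity.** The law of each $X_n$ has a density with respect to $\pi$.

**Conditions on the model:**

(B.4) In (B.1), $\rho_\theta(x)=f(x|\theta)/f(x|\hat\theta)$. The function $H$, and the first two $\theta$-derivatives of $H$ and of $\log f$, are continuous in $\theta$ and bounded on $U\times E$. The matrix $G$ is nonsingular.

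(B.5) For some $\kappa\in[1/2,1)$, the stationary chain $(X_i^*)$ with kernel $\Pi$ satisfies $\mathrm E|\sum_{i=1}^n\hat H(X_i^*)|^2=O(n^{2\kappa})$.

The case $\kappa=1/2$ of (B.5) is the Kipnis–Varadhan condition. In that case the limit $\Sigma=\lim n^{-1}\mathrm{Cov}(\sum_{i\le n}\hat H(X^*_i))$ exists.

If the score is bounded, (B.1) holds for the Metropolis–Hastings kernel with any fixed proposal density $q$. Indeed

$$w_\theta(x,x')=\frac{\min\{\rho_\theta(x)\pi(x)q(x,x'),\ \rho_\theta(x')\pi(x')q(x',x)\}}{\min\{\pi(x)q(x,x'),\ \pi(x')q(x',x)\}},$$

so $\log w_\theta$ inherits the Lipschitz constant of $\log\rho_\theta$. Irreducibility implies (B.2). Condition (B.3) holds if $X_0$ has a density and every $\Pi_\theta(x,\cdot)$ is absolutely continuous with respect to $\Pi(x,\cdot)$ off the point $x$.

## 3 The Role of the Function $I(\theta,x)$.

Gu and Kong derived (2) from a generalization of Louis' formula [15], so that $G=-(\partial/\partial\theta)h(\hat\theta)$. Their choice also has a pathwise property: up to second order, it turns the algorithm into an importance sampling estimator. Related partial sum representations for independent errors appear in [16].

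**Lemma 1** *Assume (B.4). Whenever $\theta_{k-1}\in U$ and (3) is applied,*

$$k\Gamma_k(\theta_k-\hat\theta)=(k-1)\Gamma_{k-1}(\theta_{k-1}-\hat\theta)+\frac1m\sum_{n=(k-1)m+1}^{km}\frac{\hat H(X_n)}{\rho_{\theta_{k-1}}(X_n)}+O(|\theta_{k-1}-\hat\theta|^2), \tag{4}$$

*with a nonrandom constant in the remainder.*

*Proof.* By (3), the left side equals $(k-1)\Gamma_{k-1}(\theta_{k-1}-\hat\theta)+\bar H_k+\bar I_k(\theta_{k-1}-\hat\theta)$. The function $\theta\mapsto\rho_\theta H(\theta,\cdot)$ has derivative $-\rho_\theta I(\theta,\cdot)$ and a bounded second derivative. Expanding it about $\theta$ and evaluating at $\hat\theta$ gives

$$\hat H=\rho_\theta\{H(\theta,\cdot)+I(\theta,\cdot)(\theta-\hat\theta)\}+O(|\theta-\hat\theta|^2).$$

Divide by $\rho_\theta$. ∎

## 4 Application to the Censored Regression Model.

Consider a linear regression with unknown coefficients and scale, Student errors with $\nu_0$ degrees of freedom, and some responses censored on the right. Let $H$ be the complete data score, and suppose that the observed information at $\hat\theta$ is nonsingular. Near $\hat\theta$, every derivative of $\log f$ in the parameters is bounded uniformly in the responses, so (B.4) holds.

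Impute the censored values by an independence chain, the type of sampler used in [2], with a positive proposal density $q$ and an initial value drawn from $q$. Then (B.1)–(B.3) hold. Deligiannidis and Lee [17] proved that a centered $\varphi\in L^2(\pi)$ has finite asymptotic variance under this chain exactly when $\int\varphi^2\pi^2/q<\infty$. So the central limit theorem below applies whenever

$$\int|\hat H(x)|^2\,\frac{\pi(x)^2}{q(x)}\,dx<\infty. \tag{5}$$

Geometric ergodicity, on the other hand, requires $\pi/q$ to be essentially bounded [18]. If $q$ is a product of truncated Student densities with $\nu_1$ degrees of freedom, then (5) holds for $\nu_1<2\nu_0$, while the conditions of [2] fail for $\nu_1>\nu_0$. Criterion (5) applies in the same way to the measurement error logistic model with a bounded covariate.

## 5 Limit Theorems.

Let $\Omega_*$ be the event that $\theta_k\to\hat\theta$ and $\limsup|\Gamma_k^{-1}|<\infty$. Under (B.4) it contains the event on which the conclusion of the convergence theorem of [2] holds.

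**Theorem 1** *Assume (B.1)–(B.5).*

*(a) On $\Omega_*$, $\Gamma_k\to G$ almost surely and $\theta_k-\hat\theta=O_P(k^{\kappa-1})$.*

*(b) If $\kappa=1/2$, then conditionally on any event of positive probability contained in $\Omega_*$,*

$$\sqrt{km}\,(\theta_k-\hat\theta)\Rightarrow N\big(0,\ G^{-1}\Sigma\,(G^{-1})^t\big).$$

*(c) There is an $\eta>0$ with the following property. Fix $M<\infty$. Start the recursion at iteration $k_0$, with $|\theta_{k_0}-\hat\theta|\le\eta$, $|\Gamma_{k_0}-G|\le\eta$, and with $X_{k_0m}$ having a density of $L^2(\pi)$ norm at most $M$. Then $\Pr(\Omega_*)\to1$ as $k_0\to\infty$, uniformly over such starts.*

The limit in (b) is that of one exact Newton step taken from $\hat\theta$, based on $km$ draws of the stationary chain at $\hat\theta$. To first order, then, not knowing where to simulate costs nothing, and $m$ matters only through the total number of draws.

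Theorem 1 follows from a general result. An *adaptive chain* is a process $(\vartheta_n,X_n)$, adapted to a filtration $(\mathcal F_n)$, such that $X_{n+1}$ has conditional law $\Pi_{\vartheta_n}(X_n,\cdot)$ given $\mathcal F_n$. The rule producing $\vartheta_n$ is arbitrary. Put $\rho_\theta=1$ for $\theta\notin U$, and

$$S_n(\varphi)=\sum_{j<n}\varphi(X_j)/\rho_{\vartheta_j}(X_j).$$

When all the kernels have the same target, one takes $\rho\equiv1$ and $S_n$ is the ordinary sum. For $\varphi\in L^2(\pi)$, with spectral measure $\mu_\varphi$ under $\Pi$, define

$$\|\varphi\|_{-1}^2=\int\frac{\mu_\varphi(d\lambda)}{1-\lambda},\qquad s_n(\varphi)^2=\int\min\Big\{n^2,\frac n{1-\lambda}\Big\}\mu_\varphi(d\lambda).$$

Then $\|\varphi\|^2\le2\|\varphi\|^2_{-1}$, and $s_n^2/n$ increases to $\|\varphi\|^2_{-1}$. The stationary asymptotic variance of a centered $\varphi$ is $v(\varphi)=2\|\varphi\|_{-1}^2-\|\varphi\|^2$.

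Let $\delta_n$ and $a_n$ be positive nonincreasing sequences, and put

$$\epsilon_n^2=\delta_n^2+n\,\delta_na_n .$$

Let $\Omega_0$ be the event that $|\vartheta_n-\hat\theta|\le\delta_n$ and $|\vartheta_n-\vartheta_{n-1}|\le a_n$ for all large $n$.

**Theorem 2** *Assume (B.1)–(B.3) and $\epsilon_n\to0$. Let $\varphi\in L^2(\pi)$ have mean zero.*

*(a) On $\Omega_0$, $S_n(\varphi)=O_P(s_n(\varphi))$, and $S_n(\varphi)=O(s_n(\varphi)\log^2n)$ almost surely.*

*(b) If $v(\varphi)<\infty$, then $n^{-1/2}S_n(\varphi)\Rightarrow N(0,v(\varphi))$ conditionally on any event of positive probability contained in $\Omega_0$.*

*(c) If $\sum_i\epsilon_{2^i}^2<\infty$, then $S_n(\varphi)/n\to0$ almost surely on $\Omega_0$.*

By Egorov's theorem, (a) and (b) also hold on the event that $\vartheta_n\to\hat\theta$, at any rate, with increments $O(1/n)$.

**Theorem 3** *Let $0<b<a$ and $a+b<1$. There is an adaptive chain satisfying (B.1)–(B.3), with $\rho\equiv1$, $|\vartheta_n-\hat\theta|\le n^{-b}$ and $|\vartheta_n-\vartheta_{n-1}|\le n^{-a}$, and a bounded centered $\varphi$ with $v(\varphi)<\infty$, such that $n^{-1/2}S_n(\varphi)$ is not tight.*

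The proofs are in the Appendix.

## 6 Some Concluding Remarks.

Under (B.1)–(B.4), the Monte-Carlo error of the algorithm is governed by one function and one fixed kernel. Any criterion for finite variance of an ordinary reversible sampler therefore yields a central limit theorem for the algorithm. Theorem 2 also applies outside incomplete data problems. For example, a random scan Gibbs sampler with adapted selection probabilities satisfies (B.1) whenever the limiting probabilities are positive.

The results have limits. They are local, and we do not prove convergence from an arbitrary start. The uniform bounds in (B.1) and (B.4) exclude unbounded scores, such as that of the logistic model with a normal covariate simulated in [2]. The boundary case $a+b=1$ is left open.

## Appendix: Proofs of Theorems 1–3.

Below, $C_0$ denotes constants depending only on $d$, $L$ and $U$. In Sections A.1–A.3, $C$ may also depend on $M$. The identity operator is written 1.

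**Proposition 1** *Assume (B.1). There is an $\epsilon_*\in(0,1]$, depending only on $d$, $L$ and $U$, with the following property. Let $n_0\ge1$, and let $\sigma\ge n_0$ be a stopping time such that $|\vartheta_n-\hat\theta|\le\delta_n$ for $n_0\le n<\sigma$ and $|\vartheta_n-\vartheta_{n-1}|\le a_n$ for $n_0<n<\sigma$. Suppose that $\epsilon_n\le\epsilon_*$ for $n\ge n_0$, and that the law of $X_{n_0}$ restricted to $\{\sigma>n_0\}$ has a density of norm at most $M$. Put*

$$S_n'(\varphi)=\sum_{n_0\le j<n\wedge\sigma}\varphi(X_j)/\rho_{\vartheta_j}(X_j).$$

*Then, for $\varphi\in L^2(\pi)$ and $R>0$:*

*(i) $\Pr\{\max_{j\le n}|S'_j(\varphi)|>R\,s_n(\varphi)\}\le CR^{-2/3}$.*

*(ii) If $\epsilon_n\to0$ and $u$ is bounded, then*

$$S_n'((1-\Pi)u)=\sum_{n_0\le j<n\wedge\sigma}(1-\Pi_{\vartheta_j})u(X_j)+o_P(\sqrt n).$$

*(iii) If $\sum_{J\ge0}\epsilon^2_{2^Jn_0}\le1$, then $\Pr\{\sup_n|S_n'(\varphi)|/n>R\|\varphi\|\}\le CR^{-2/3}$.*

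### A.1 Reduction to a fixed target.

Take $\hat\theta=0$. Choose $\epsilon_*$ so small that $\{|\theta|\le2\epsilon_*\}\subset U$, and that $2/3\le\rho_\theta\le2$ and $w_\theta\le2$ on this set.

We slow the chain down. Let $U_t,U_t'$ be independent uniform variables on $[0,1]$, independent of all the $\mathcal F_n$. Put $t_0=4n_0$, $j(t_0)=n_0$, and

$$Y_t=X_{j(t)},\quad \xi_t=\vartheta_{j(t)},\quad e_t=\mathbf 1\{U_t\le\rho_{\xi_t}(Y_t)/2\},\quad j(t+1)=j(t)+e_t .$$

Let $\mathcal G_t$ contain the original history up to $j(t)$, the $U_s$ for $s<t$, and the $U_s'$ for $s\le t$. Let $\sigma^*$ be the first $t$ with $j(t)\ge\sigma$ or $j(t)<t/4$.

On $\{t<\sigma^*\}$, the law of $Y_{t+1}$ given $\mathcal G_t$ is $P_{\xi_t}(Y_t,\cdot)$, where $P_\theta=1+\frac12\rho_\theta(\Pi_\theta-1)$. With $\nabla u(x,x')=u(x')-u(x)$, condition (B.1) gives

$$P_\theta u(x)=u(x)+\tfrac12\int w_\theta(x,x')\,\nabla u(x,x')\,\Pi(x,dx'). \tag{6}$$

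The operator $P=P_0=(1+\Pi)/2$ has spectrum in $[0,1]$. Let $\nu(dx,dx')=\pi(dx)\Pi(x,dx')$, which is symmetric, and

$$\mathcal E(u)=\langle u,(1-P)u\rangle=\tfrac14\int(\nabla u)^2d\nu .$$

The spectral theorem gives

$$\sum_{n\ge0}\mathcal E(P^nu)\le\|u\|^2,\qquad \mathcal E(P^nu)\le\|u\|^2/(n+1). \tag{7}$$

Since $P_\theta\le1+\Pi$ as kernels, the law of $Y_t$ on $\{t<\sigma^*\}$ has a density in $L^2(\pi)$ for every $t$.

Let $A_0$ be the event that $\#\{t_0\le s<t:U_s\le1/3\}\ge(t-t_0)/4$ for all $t$. It is independent of the original process, and its probability is a positive absolute constant. Hence it suffices to bound probabilities on $A_0$. On $A_0$, each original step from an index $j\in[n_0,\sigma)$ is made at a time $t\le4j$ with $t<\sigma^*$.

*Block $J$* is the interval $[k,2k)$ with $k=2^Jt_0$. Within it, and before $\sigma^*$, we have $|\xi_t|\le\delta$ and the increments of $\xi$ are at most $a$, where $\delta=\delta_{k/4}$ and $a=a_{k/4}$. Write $\varepsilon_J=\epsilon_{k/4}$.

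### A.2 The main estimate.

Let $\tau\le\sigma^*$ be a stopping time and $Z_t$ a martingale with values in $[1,5/4]$. Let $g_t$ and $\tilde g_{t+1}$ be the densities, with respect to $\pi$, of the measures

$$\mathrm E[Z_t;\,t<\tau,\,Y_t\in\cdot\,]\quad\text{and}\quad \mathrm E[Z_{t+1};\,t<\tau,\,Y_{t+1}\in\cdot\,].$$

Thus $g_{t+1}\le\tilde g_{t+1}$. Put $K_t=8\|g_t\|_\infty\mathrm E(Z_{t+1}-Z_t)^2$, with $K_t=0$ if $Z$ is constant.

**Lemma 2** *If $\epsilon_*$ is small enough, there are numbers $c_t\ge0$ such that, for all $u\in L^2(\pi)$,*

$$\big|\mathrm E[Z_t\,(P_{\xi_t}-P)u(Y_t);\,t<\tau]\big|\le c_t\,\mathcal E(u)^{1/2}, \tag{8}$$

$$\|\tilde g_{t+1}\|^2+\mathcal E(g_t)\le\|g_t\|^2+2c_t^2+2K_t, \tag{9}$$

*and, with $t$ ranging over block $J$,*

$$\sum_tc_t^2\le C_0\,\varepsilon_J^2\Big(\max_t\|g_t\|^2+\sum_tK_t\Big). \tag{10}$$

*Proof. Step 1: labels.* Fix the block, and let $B=\lceil ka/\delta\rceil$, so that $\delta^2B\le4\varepsilon_J^2$. For $l\ge1$, cut $[k,2k)$ into $2^lB$ half-open intervals of equal length. These partitions are nested.

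For $t<\tau$, take the first integer $s$ of the level $l$ interval containing $t$, and round $\xi_s$ to a nearest point $\xi_t^{(l)}$ of $\delta2^{-l}\mathbb Z^d$. Put $\xi_t^{(0)}=0$. Then

$$|\xi_t-\xi_t^{(l)}|\le2\delta2^{-l},\qquad|\xi_t^{(l)}-\xi_t^{(l-1)}|\le6\delta2^{-l}.$$

The *label of level $l$* is $(\xi_t^{(0)},\dots,\xi_t^{(l)})$. It is $\mathcal G_t$-measurable, is constant on level $l$ intervals, and takes at most $N_l=13^{dl}$ values. Define $r\in(1,2)$ by $13^{d(r-1)}=2^{1/4}$, so that $N_l^{r-1}=2^{l/4}$.

We have the uniformly convergent expansion

$$w_{\xi_t}=1+\sum_{i\ge1}\Delta_i,\qquad \Delta_i=w_{\xi_t^{(i)}}-w_{\xi_t^{(i-1)}},\qquad|\Delta_i|\le6L\delta2^{-i}.$$

Each $\Delta_i$ is symmetric. It is determined by any label $\beta$ of level at least $i$, and we then write $\Delta_i^\beta$.

*Step 2: evolution of the labelled densities.* For a label $\alpha$ of level $l\ge0$, define $g^\alpha$ and $\tilde g^\alpha$ like $g_t$ and $\tilde g_{t+1}$, with the added restriction that the label at time $t$ is $\alpha$. On $E\times E$ put

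$$\bar g^\alpha=\frac{g^\alpha(x)+g^\alpha(x')}2,\qquad z^\alpha=\frac{g^\alpha(x')-g^\alpha(x)}2,\qquad p^\alpha=\sum_{i\ge1}\sum_\beta\Delta_i^\beta z^\beta ,$$

where $\beta$ runs over the labels of level $\max(i,l)$ that extend $\alpha$.

Let $\chi^\alpha$ be the $\nu$-density of the signed measure

$$\mathrm E[Z_{t+1}-Z_t;\ t<\tau,\ \text{label }\alpha,\ Y_{t+1}\ne Y_t,\ (Y_t,Y_{t+1})\in\cdot\,],$$

and put $\psi^\alpha(x,x')=\chi^\alpha(x',x)-\chi^\alpha(x,x')$. The same measure without the factor $Z_{t+1}-Z_t$ has density at most $g^\alpha(x)$, because $Z\ge1$ and $w\le2$. Hence $|\chi^\alpha|\le g^\alpha(x)/4$. The Cauchy–Schwarz inequality gives $\sum_\alpha\int(\chi^\alpha)^2/g^\alpha(x)\,d\nu\le\mathrm E(Z_{t+1}-Z_t)^2$. It follows that

$$|\psi^\alpha|\le\bar g^\alpha/2,\qquad \sum_\alpha\int\frac{(\psi^\alpha)^2}{\bar g^\alpha}\,d\nu\le8\,\mathrm E(Z_{t+1}-Z_t)^2 . \tag{11}$$

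Also $|p^\alpha|\le6L\delta\,\bar g^\alpha\le\bar g^\alpha/2$ when $\epsilon_*$ is small.

We claim that

$$\tilde g^\alpha(x)=\int(\bar g^\alpha+p^\alpha+\psi^\alpha)(x,x')\,\Pi(x,dx'). \tag{12}$$

To check this, integrate against a bounded $u$ and write $Z_{t+1}=Z_t+(Z_{t+1}-Z_t)$. In the first term use (6) and the expansion of $w$. In the second, the martingale property allows $u(Y_{t+1})$ to be replaced by $u(Y_{t+1})-u(Y_t)$. Then apply to each term the symmetry identity

$$\int F\,\nabla u\,d\nu=\int u(x)\{F(x',x)-F(x,x')\}\,d\nu.$$

At level 0 there is one label. Write $p_t$ for its $p^\alpha$, and define $c_t^2=\int p_t^2\,d\nu$. The same calculation shows that the expectation in (8) equals $\int u(x)p_t\,d\nu=-\frac12\int p_t\nabla u\,d\nu$. This proves (8).

*Step 3: an energy inequality at each level.* For a nonnegative vector $g=(g^\alpha)$, let $|g|_r$ be its $\ell^r$ norm. Omitting zero coordinates of $g$, put

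$$\Phi(g)=|g|_r^2,\qquad Q_g(z)=|g|_r^{2-r}\sum_\alpha(g^\alpha)^{r-2}(z^\alpha)^2 .$$

The second derivative of $\Phi$ at $g$ in direction $z$ is

$$2(r-1)Q_g(z)+2(2-r)|g|_r^{2-2r}\Big(\sum_\alpha(g^\alpha)^{r-1}z^\alpha\Big)^2 .$$

By Cauchy–Schwarz it lies between $2(r-1)Q_g(z)$ and $2Q_g(z)$.

Suppose that $|z^\alpha|\le g^\alpha$ for all $\alpha$. For $|s|<1$, the forms $Q_{g+sz}$ and $Q_g$ then differ by a factor of at most $(1+|s|)/(1-|s|)$. Integrating the second derivative against $1-|s|$ over $(-1,1)$ gives

$$\tfrac23(r-1)\,Q_g(z)\le\Psi_g(z):=\Phi(g+z)+\Phi(g-z)-2\Phi(g)\le6\,Q_g(z). \tag{13}$$

The vector $\bar g$ is symmetric in $(x,x')$, while $z$, $p$ and $\psi$ are antisymmetric, and $g(x)=\bar g-z$. So Jensen's inequality in (12) yields

$$\int\Phi(\tilde g)\,d\pi-\int\Phi(g)\,d\pi\le\tfrac12\int\{\Psi_{\bar g}(p+\psi)-\Psi_{\bar g}(z)\}\,d\nu. \tag{14}$$

Moreover $Q_{\bar g}(\psi)\le|\bar g|_r\sum_\alpha(\psi^\alpha)^2/\bar g^\alpha$, so that $\int Q_{\bar g}(\psi)\,d\nu\le K_t$ by (11). At level 0 we have $Q_{\bar g}(z)=z^2$ and $\Psi_{\bar g}(z)=2z^2$, and (14) gives (9).

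For (10), let $F$ be the quantity in parentheses there, which we may assume finite. Using the labels of level $l$, and summing over the block, put

$$d_l^2=\sum_t\int Q_{\bar g}(z)\,d\nu,\qquad b_l^2=\sum_t\int Q_{\bar g}(p)\,d\nu .$$

Sum (14) over one level $l$ interval. The label does not change there, and stopping can only decrease $\Phi$. At the first time $t$ of the interval, $\int\Phi(g)\,d\pi\le\|g_t\|^2$. Adding over the $2^lB$ intervals and using (13), we obtain

$$d_l\le C_0\big(2^{l/2}\sqrt{BF}+b_l\big),\qquad l\ge1. \tag{15}$$

*Step 4: chaining.* Let $i>l$, and let $\beta$ run over the level $i$ extensions of a level $l$ label $\alpha$. By the Cauchy–Schwarz and Hölder inequalities,

$$\Big(\sum_\beta|z^\beta|\Big)^2\le N_i^{r-1}(\bar g^\alpha)^{2-r}\sum_\beta(\bar g^\beta)^{r-2}(z^\beta)^2 .$$

The vectors $\bar g$ of levels $l$ and $i$ have the same $\ell^1$ norm. Hence the $\ell^r$ norm of the first is at most $N_i^{r-1}$ times that of the second. So the level $l$ form $Q$, evaluated at $(\sum_\beta|z^\beta|)_\alpha$, is at most $N_i^{2(r-1)}=2^{i/2}$ times the level $i$ form evaluated at $z$.

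Put $\bar d=\sum_{i\ge1}2^{-3i/4}d_i$. This is finite, since $Q_{\bar g}(z)\le\Phi(\bar g)$ gives $d_i^2\le kF$. Minkowski's inequality, applied to the definition of $p^\alpha$, now shows that

$$b_0\le6L\delta\,\bar d,\qquad b_l\le6L\delta\,(d_l+\bar d).$$

For small $\epsilon_*$, (15) therefore gives $d_l\le C_0(2^{l/2}\sqrt{BF}+\delta\bar d)$. Multiply by $2^{-3l/4}$ and sum over $l$, to get $\bar d\le C_0(\sqrt{BF}+\delta\bar d)$. Decreasing $\epsilon_*$ again, we have $\bar d\le C_0\sqrt{BF}$. Thus $\sum_tc_t^2=b_0^2\le C_0\delta^2BF$, which is (10). ∎

### A.3 Densities and maximal inequalities.

**Lemma 3** *If $\epsilon_*$ is small enough, the law of $Y_t$ on $\{t<\sigma^*\}$ has a density of norm at most $2M$, for all $t\ge t_0$.*

*Proof.* Use Lemma 2 with $Z=1$ and $\tau=\sigma^*$. Let $t$ lie in block $J'$, and let $u\ge0$ with $\|u\|=1$. Telescope the quantities $\mathrm E[P^{t-s}u(Y_s);s<\sigma^*]$. Stopping removes only nonnegative terms, so (8) gives

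$$\langle u,g_t\rangle\le M+\sum_{t_0\le s<t}c_s\,\mathcal E(P^{t-s-1}u)^{1/2}.$$

By (7), these energies sum over block $J\le J'$ to at most $2^{J-J'+1}$. Let $M'<\infty$ be the maximum of $\|g_s\|$ over blocks $0,\dots,J'$. Cauchy–Schwarz and (10) give $M'\le M+C_0\epsilon_*M'$. Take $C_0\epsilon_*\le1/2$. ∎

**Lemma 4** *Let $T$ be a union of consecutive blocks, over which $\varepsilon^2=\sum\varepsilon_J^2\le1$. Consider any of the following, where the functions are nonrandom and sums run over $T$:*

*(j) $V_t=\varphi_t(Y_t)$, and $D^2=\sum\|\varphi_t\|^2_{-1}$;*

*(jj) $V_t=(P_{\xi_t}-P)u_t(Y_t)$, and $D^2=\varepsilon^2\sum\mathcal E(u_t)$;*

*(jjj) before $\sigma^*$, the $V_t$ are martingale differences with $\mathrm E(V_t^2|\mathcal G_t)\le v_t(Y_t)$, and $D^2=\sum\int v_t\,d\pi$.*

*Then*

$$\Pr\Big\{\sup_t\Big|\sum_{s\in T,\ s<t\wedge\sigma^*}V_s\Big|>RD\Big\}\le CR^{-2/3}.$$

*Proof.* We may assume that $T$ is finite and $R\ge1$. Put $\Lambda=R^{2/3}$.

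We first truncate the densities, by defining a stopping time $\zeta\in T\cup\{\infty\}$ recursively. For $t\in T$, let $f_t$ be the density of $Y_t$ on $\{\zeta\ge t,\ \sigma^*>t\}$. On that event, set $\zeta=t$ if $U_t'f_t(Y_t)>\Lambda$. The density of $Y_t$ on $\{t<\zeta\wedge\sigma^*\}$ is then $f_t\wedge\Lambda$, and

$$\Pr(\zeta=t)=\int(f_t-\Lambda)^+d\pi\le\frac{\|f_t\|^2-\|f_t\wedge\Lambda\|^2}{2\Lambda}.$$

By (9), with $Z=1$ and $\tau=\zeta\wedge\sigma^*$, we have $\|f_{t+1}\|^2\le\|f_t\wedge\Lambda\|^2+2c_t^2$. Summing, and using (10) and Lemma 3, we get

$$\Pr(\zeta<\infty)\le C/\Lambda .$$

In case (jjj), the martingale stopped at $\zeta\wedge\sigma^*$ has variance at most $\Lambda D^2$. Doob's inequality finishes this case.

In the other two cases, let $\tau$ be the minimum of $\zeta$, $\sigma^*$ and the first $t$ with $|\sum_{s\in T,\,s<t}V_s|>RD$. Let $S=\sum_{t\in T,\,t<\tau}V_t$. For a random variable $Z\in[1,5/4]$, put $Z_t=\mathrm E(Z|\mathcal G_t)$. For $t\in T$ the corresponding densities satisfy $g_t\le5\Lambda/4$ and $\|g_t\|\le5M/2$, and so $\sum K_t\le\Lambda$. By (10) and (9),

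$$\sum c_t^2\le C\varepsilon^2\Lambda,\qquad\sum\mathcal E(g_t)\le C\Lambda .$$

Since $V_t$ is $\mathcal G_t$-measurable, $\mathrm E(ZS)=\sum\mathrm E[Z_tV_t;t<\tau]$. In case (j), use $|\langle\varphi_t,g_t\rangle|\le\|\varphi_t\|_{-1}\{2\mathcal E(g_t)\}^{1/2}$. In case (jj), use (8). In both cases $|\mathrm E(ZS)|\le C\sqrt\Lambda\,D$.

The two choices $Z=1$ and $Z=1+\frac14\mathbf 1\{S>0\}$ now give $\mathrm E|S|\le C\sqrt\Lambda\,D$. By Markov's inequality, the required probability is at most $C/\Lambda+C\sqrt\Lambda/R\le CR^{-2/3}$. ∎

*Proof of Proposition 1.* We work on $A_0$. There $S_j'(\varphi)$ is a partial sum of the terms $e_t\varphi(Y_t)/\rho_{\xi_t}(Y_t)$, over times $t<4j\wedge\sigma^*$.

(i) Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the spectral part on $\{1-\lambda\ge1/n\}$. Then

$$s_n(\varphi)^2=n\|\varphi'\|_{-1}^2+n^2\|\varphi''\|^2.$$

By Lemma 3, the absolute values of the terms coming from $\varphi''$ have total mean at most $Cn\|\varphi''\|$, and Markov's inequality handles them.

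Each term coming from $\varphi'$ is $\varphi'(Y_t)/2$ plus a martingale difference with conditional variance at most $\varphi'(Y_t)^2$. On each block $[k,2k)$ with $k<4n$, apply (j) and (jjj), with $R$ replaced by a small multiple of $R(n/k)^{1/4}$. Here $D\le C\sqrt k\,\|\varphi'\|_{-1}$. The thresholds and the probabilities both sum geometrically, which gives (i).

(ii) We have

$$\rho_\theta^{-1}(1-\Pi)u-(1-\Pi_\theta)u=2\rho_\theta^{-1}(P_\theta-P)u .$$

After multiplication by $e_t$, the right side at time $t$ is $(P_{\xi_t}-P)u(Y_t)$ plus a martingale difference, which is $O(\varepsilon_J)$ on block $J$. Apply (jj) and (jjj) on each block, as in (i). Outside an event of probability $CR^{-2/3}$, the error is at most a constant times

$$R\sqrt n\sum_{J:\,2^Jt_0<4n}\varepsilon_J\,(2^Jt_0/n)^{1/4}.$$

This is $o(\sqrt n)$ for each fixed $R$.

(iii) We may assume $\varphi\ge0$. It suffices to bound $\sup_tt^{-1}\sum_{s<t\wedge\sigma^*}\varphi(Y_s)$. We use a square function argument in the manner of Stein [19]. Put $u_t=P^t\varphi$.

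For $0\le\lambda<1$ we have $\sum_tt^{-2}(1-\lambda^t)^2/(1-\lambda)\le3$. Hence $\sum_t\|(\varphi-u_t)/t\|_{-1}^2\le3\|\varphi\|^2$. So (j) and summation by parts give the required bound for the averages of $(\varphi-u_t)(Y_t)$. Next,

$$u_{t+1}(Y_{t+1})-u_t(Y_t)=(P^2-1)u_t(Y_t)+(P_{\xi_t}-P)u_{t+1}(Y_t)+\{u_{t+1}(Y_{t+1})-P_{\xi_t}u_{t+1}(Y_t)\}.$$

These three terms are of types (j), (jj) and (jjj). For the first, $\|(P^2-1)u_t\|^2_{-1}\le2\mathcal E(u_t)$. For the last, take $v_t(x)=\int(\nabla u_{t+1})^2\,\Pi(x,dx')$. By (7), $D\le2\|\varphi\|$ in each case. The initial value $u_{t_0}(Y_{t_0})$ has mean at most $M\|\varphi\|$ on $\{t_0<\sigma^*\}$. So Lemma 4 gives the required bound for $\sup_{t<\sigma^*}u_t(Y_t)$ as well. ∎

### A.4 Proof of Theorem 2.

Take for $n_0$ a large power of 2. Let $\sigma$ be the first $n\ge n_0$ at which one of the two bounds defining $\Omega_0$ fails. As an exception, set $\sigma=n_0$ if the density of $X_{n_0}$, evaluated at $X_{n_0}$, exceeds $M^2$. Proposition 1 applies. Choosing first $n_0$ and then $M$ large makes $\Pr(\Omega_0\cap\{\sigma<\infty\})$ arbitrarily small. So it suffices to prove the assertions for $S_n'$ on $\{\sigma=\infty\}$.

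(a) The first claim is (i). For the second, use (i) with $n=2^i$ and $R=i^2$, the Borel–Cantelli lemma, and $s_n\le s_{2n}\le2s_n$.

(b) First let $\varphi=(1-\Pi)u$ with $u$ bounded. By (ii),

$$S_n'(\varphi)=\sum_{n_0\le j<n\wedge\sigma}\{u(X_{j+1})-\Pi_{\vartheta_j}u(X_j)\}+o_P(\sqrt n).$$

The summands are bounded martingale differences. Their conditional variances are $W(X_j)+O(\delta_j)$, where $W=\Pi u^2-(\Pi u)^2$ has mean $v(\varphi)$. By (B.2), $s_n(W-v(\varphi))=o(n)$. Since $\rho_{\vartheta_j}\to1$ uniformly on $\{\sigma=\infty\}$, part (i) shows that the average conditional variance tends in probability to $v(\varphi)\mathbf 1\{\sigma=\infty\}$.

For bounded martingale differences, such convergence implies stable convergence of the normalized sum to the centered mixed normal law with that variance ([20], Corollary 3.1). This proves (b) for these $\varphi$.

Such functions are dense for $\|\cdot\|_{-1}$. To see this, take $u=(\gamma+1-\Pi)^{-1}\varphi$ with $\gamma\downarrow0$, and then truncate $u$, using $\|(1-\Pi)u\|_{-1}^2\le2\|u\|^2$. The functional $v$ is continuous for this norm. By (i) and $s_n\le\sqrt n\,\|\cdot\|_{-1}$, the approximation error in $n^{-1/2}S_n'$ is small in probability, uniformly in $n$. Thus (b) holds in general.

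(c) By (B.2), $\varphi=\varphi'+\varphi''$ with $\|\varphi'\|_{-1}<\infty$ and $\|\varphi''\|$ arbitrarily small. Apply (a) to $\varphi'$ and (iii) to $\varphi''$. ∎

### A.5 Proof of Theorem 1.

The algorithm is an adaptive chain with $\vartheta_n=\theta_{\lfloor n/m\rfloor}$.

The function $\sum_{i,j\le n}\lambda^{|i-j|}$ is nonnegative on $[-1,1]$. On $[0,1]$ it is at least a constant times $\min\{n^2,n/(1-\lambda)\}$, and on $[-1,0]$ this minimum is at most $n$. Hence (B.5) gives $s_n=O(n^\kappa)$ for each coordinate of $\hat H$. When $\kappa=1/2$, each coordinate therefore has finite $\|\cdot\|_{-1}$ norm.

Put $c=\frac23(1-\kappa)$, so that $c\le1/3$ and $1-2c<\kappa<1-c$.

(a) and (b). On $\Omega_*$ the increments of $\vartheta_n$ are $O(1/n)$, and (3) is applied at every sufficiently late iteration. So Theorem 2(a) and (b) apply. Replacing $\rho_{\theta_{k-1}}$ by $\rho_{\vartheta_n}$ in (4) costs $O(1/k)$. Summing (4), we get, with random constants,

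$$k\Gamma_k(\theta_k-\hat\theta)=m^{-1}S_{km}(\hat H)+O\Big(\log k+\sum_{j<k}|\theta_j-\hat\theta|^2\Big). \tag{16}$$

By Theorem 2(a), $S_{km}(\hat H)=O(k^{1-c})$ almost surely. Let $x_k=k^c|\theta_k-\hat\theta|$. Since $\theta_j\to\hat\theta$ and $\sum_{j=1}^kj^{-c}\le2k^{1-c}$, (16) gives

$$x_k\le O(1)+\tfrac12\max_{j<k}x_j$$

for large $k$. Thus $x_k$ is bounded, and the remainder in (16) is $O(k^{1-2c})=o(k^\kappa)$.

Theorem 2(c) now applies, with $\delta_n=n^{-c/2}$ and $a_n=n^{-1+c/4}$, to the entries of $I(\hat\theta,\cdot)-G$. As $I$ is bounded and Lipschitz in $\theta$, it follows that $\Gamma_k\to G$ almost surely. The remaining claims follow from (16), Theorem 2(a) and (b), and the Cramér–Wold device.

(c) Put $\gamma=1/(2|G^{-1}|)$, and let $\eta'>\eta$ be small. Let $K$ be the first $k\ge k_0$ with

$$|\theta_k-\hat\theta|>\eta'(k_0/k)^c\quad\text{or}\quad|\Gamma_k-G|>\gamma .$$

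Before $K$ we have $|\Gamma_k^{-1}|\le2|G^{-1}|$. Take $n_0=k_0m$, $\sigma=Km$, $\delta_n=2\eta'(n_0/n)^c$ and $a_n=A/n$, where $A$ depends only on the model and $m$. For small $\eta'$, the hypotheses of Proposition 1, including that of (iii), hold for every $k_0$.

Apply (i) along a dyadic sequence, and (iii) with the decomposition used for Theorem 2(c). With probability tending to 1 as $k_0\to\infty$, uniformly over the starts,

$$|S_n'(\hat H)|\le n^{1-c}\quad\text{and}\quad|S_n'(I(\hat\theta,\cdot)-G)|\le\gamma n/4\quad\text{for all }n.$$

Suppose that $K<\infty$ on this event. Let $C_1$ denote constants depending only on the model and $m$. From (3),

$$|\Gamma_K-G|\le\eta+\gamma/4+C_1(\eta'+1/k_0)<\gamma,$$

provided that $\eta'$ is small and $k_0$ is large. Summing (4) from $k_0+1$ to $K$ then gives

$$K|\theta_K-\hat\theta|\le C_1\big(k_0\eta+K^{1-c}+\eta'^2k_0^{2c}K^{1-2c}\big)\le C_1(\eta+k_0^{-c}+\eta'^2)\,k_0^cK^{1-c}.$$

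Choose $\eta'$, then $\eta$, then $k_0$, so that $C_1(\eta+k_0^{-c}+\eta'^2)<\eta'$. This contradicts the definition of $K$. Hence $K=\infty$, and $\Omega_*$ occurs. ∎

### A.6 Proof of Theorem 3.

Let $\pi$ be the uniform product measure on $E=\{-1,1\}^{\mathbb N}$, and let $X_0$ have law $\pi$. Take integers $n_i$ increasing sufficiently fast, and put

$$\delta_{(i)}=(3n_i)^{-b},\qquad a_{(i)}=(3n_i)^{-a},\qquad p_i=\frac{a_{(i)}}{100\,\delta_{(i)}},$$

with $\sum\sqrt{p_i}\le1/2$. For $|\theta|\le1$, the kernel $\Pi_\theta$ selects coordinate $i$ with probability $(1+\theta)p_i$ and replaces it by a fresh random sign. With the remaining probability it does nothing. Then (B.1)–(B.3) hold with $\hat\theta=0$, $\rho\equiv1$ and $w_\theta=1+\theta$. The function

$$\varphi(x)=\sum_ii^{-1}\sqrt{p_i}\,x^i$$

is bounded and centered, and $\|\varphi\|^2_{-1}=\sum i^{-2}<\infty$.

For $n_i\le n<2n_i$, let $\vartheta_{n+1}$ be $\vartheta_n-a_{(i)}X_n^i$ projected onto $[-\delta_{(i)},\delta_{(i)}]$. Afterwards return $\vartheta$ to 0 at the same speed, which is completed before time $3n_i$. At all other times $\vartheta=0$. The stated bounds on $\vartheta_n$ hold.

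In what follows, sums run over $n_i\le n<2n_i$. The variables $X_{n+1}^i-X_n^i+p_i(1+\vartheta_n)X_n^i$ are martingale differences with variance at most $4p_i$. Since $a+b<1$, we have $n_ip_i\delta_{(i)}^2\to\infty$, and so

$$\sum(1+\vartheta_n)X_n^i=O_P\big(\sqrt{n_i/p_i}\big)=o_P(n_i\delta_{(i)}).$$

Now $-\vartheta_nX_n^i=\delta_{(i)}$, except during at most $3\delta_{(i)}/a_{(i)}$ steps after time $n_i$ and after each change of $X^i$. With probability tending to 1 there are at most $3p_in_i$ changes, and hence at most $n_i/10$ exceptional steps. Therefore $\sum X_n^i\ge n_i\delta_{(i)}/2$ with probability tending to 1. Coordinate $i$ then contributes at least

$$\sqrt{n_i}\ \frac{(n_i\delta_{(i)}a_{(i)})^{1/2}}{20\,i}$$

to $\sum\varphi(X_n)$. The fraction tends to infinity if $n_i$ increases fast enough.

With probability tending to 1, every coordinate $i'<i$ is refreshed between times $3n_{i-1}$ and $n_i$. Reverse all signs drawn for these coordinates after time $3n_{i-1}$, and all signs of the coordinates $i'>i$. Up to time $2n_i$, this preserves the law of the process, the refreshment times, and the paths of $\vartheta$ and $X^i$. On the event just described, it reverses the total contribution of the other coordinates.

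That contribution is therefore nonnegative with conditional probability at least $1/2$, given $X^i$ and the refreshment times up to time $2n_i$. So $n_i^{-1/2}\{S_{2n_i}(\varphi)-S_{n_i}(\varphi)\}$ is not tight, and neither is $n^{-1/2}S_n(\varphi)$. ∎
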